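# How Much Curvature Does Residual-Shell Transport Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual-shell bound of Gu, Zhang and Sun estimates Ollivier–Ricci curvature (ORC) by matching two $k$-hop random walk measures greedily, nearest pairs first. We ask whether this greedy plan inherits the contraction that a curvature lower bound gives to the optimal plan. On graphs with one-step ORC at least $\kappa_0\in[0,1/2]$, we prove that it keeps the full rate $(1-\kappa_0)^k$ up to a factor $O(k^{1/5})$. If every edge lies in a triangle and nonzero transition probabilities are at least $p$, the factor is $O(p^{-1/5})$, uniformly in $k$. A polynomial loss is unavoidable: on abelian Cayley graphs of degree $D$, whose ORC is nonnegative, the bound can be as low as a constant times $-D^{1/20}$. On Riemannian manifolds nothing is lost. We show that $\mathrm{Ric}\ge K$ holds if and only if every greedy coupling of heat kernels contracts distance by $e^{-Ks}$ at every time $s$.

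## 1 Introduction

A lower bound on Ricci curvature expresses that diffusion contracts the Wasserstein distance. This is a theorem on manifolds [1] and is the definition of Ollivier–Ricci curvature (ORC) on graphs [2]. Since couplings can be composed, contraction by $1-\kappa_0$ in one step gives contraction by $(1-\kappa_0)^k$ in $k$ steps.

Optimal couplings are expensive to compute. For 1-hop walks, fast bounds can use the fact that all relevant distances are at most three [3]. For $k$-hop walks, Gu, Zhang and Sun [4] proposed the residual-shell lower bound (RS-LB), which matches mass at distance $0$, then at distance $1$, and so on. They proved that it never exceeds ORC, and they observed small errors across different $k$.

It is natural to ask whether RS-LB must stay large when the graph is nonnegatively curved. There are two obstacles. First, the greedy plan is not a composition of one-step plans, so the usual induction on $k$ is unavailable. Second, greedy matching can be polynomially worse than optimal, as shown by Reingold and Tarjan [5]; see also [6,7]. The guarantees in those works deteriorate as the supports grow. The total variation estimate of Münch and Salez [8] uses curvature, but multiplying it by the largest distance still gives a bound of order $\sqrt k$.

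In this paper, we show that the greedy plan does inherit contraction. Our main idea is that the mass surviving the first $r$ shells lies in two sets at distance greater than $r$, and curvature prevents two nearby walks from differing much on both sets. On graphs, this gives a guarantee for every order of processing within the shells (Theorem 3.4). On manifolds, it gives the sharp constant and a characterization of Ricci lower bounds by greedy transport (Theorem 3.5). Finally, we construct graphs on which the loss is polynomial (Theorem 4.2).

## 2 Preliminaries

**Graphs and curvature.** Let $G=(V,E)$ be a connected, locally finite, weighted graph with hop distance $d$ and random walk matrix $P$. Loops are allowed, so lazy walks are included. We write $\mathcal N_k(x)$ for the closed ball of radius $k$, and $\mathcal N(x)=\mathcal N_1(x)$. Fix $\alpha\in(0,1)$, $k\ge1$ and vertices $x,y$ with $d(x,y)=1$. As in [4], put
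$$\mu_x^k=(1-\alpha)P^k(x,\cdot)+\alpha\delta_x,\qquad \kappa(x,y)=1-W_1(\mu_x^k,\mu_y^k).$$
Our curvature assumption is that, for some $\kappa_0\in[0,1/2]$,
$$W_1(P(u,\cdot),P(v,\cdot))\le\rho:=1-\kappa_0\quad\text{whenever }d(u,v)=1.\tag{1}$$
By the triangle inequality and duality, $P$ then contracts $W_1$ and Lipschitz constants by $\rho$. Hence
$$\kappa(x,y)\ge(1-\alpha)(1-\rho^k).\tag{2}$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

**Residual-shell bound.** The algorithm of [4] starts with residual masses $a=\mu_x^k$ and $b=\mu_y^k$. For $r=0,1,\dots,l$, it visits the pairs $(u,v)\in\mathcal N_k(x)\times\mathcal N_k(y)$ at distance $r$ in some order. Each visit transports $\min\{a_u,b_v\}$ and subtracts it from both residuals. Let $m_r$ be the mass transported in shell $r$, let $R_l$ be the remaining mass, and let $\bar r\le2k+1$ be the largest distance between a remaining source and a remaining target. The output is
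$$\hat\kappa_l(x,y)=1-\sum_{r=0}^l r\,m_r-\bar rR_l .$$
Running through all shells produces a coupling $\pi$ of cost $U=\sum_{r\ge1}\pi(d\ge r)=\sum_{l\ge0}R_l$. Clearly,
$$1-U-(2k+1)R_l\le\hat\kappa_l(x,y)\le1-U.\tag{3}$$

**Stable couplings.** The following standard notion makes sense of greedy transport in any separable metric space.

**Definition 2.1 (Stable coupling).** A finite measure $\pi$ on pairs of points is *stable* if
$$d(u,v')\ge\min\{d(u,v),d(u',v')\}\quad\text{for all }(u,v),(u',v')\in\operatorname{supp}\pi .$$

The complete residual-shell plan is stable, because visiting $(u,v')$ exhausts $u$ or $v'$. Removing mass preserves stability. Any two probability measures on a Polish space have a stable coupling, by [9, Corollary 1] applied to the potential $-\arctan d$.

## 3 Bounds for Residual-Shell Transport

We estimate the mass $\pi(d\ge t)$ in two ways. The first is useful for large $t$. That points matched late must be far apart is a familiar observation on stable matchings; see [10].

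**Lemma 3.1 (Separation).** *Let $\pi$ be stable with marginals $\mu,\nu$, and let $t>0$. Let $A$ and $B$ be the closures of the two projections of $S=\operatorname{supp}\pi\cap\{d\ge t\}$. Then $d(A,B)\ge t$, no mass arrives in $A$ except along the diagonal, and*
$$\pi(d\ge t)\le\min\{\mu(A)-\nu(A),\ \nu(B)-\mu(B)\}.$$

*Proof.* Stability gives $d(A,B)\ge t$. Let $(u,v)\in\operatorname{supp}\pi$ with $v\in A$. Every $(u',v')\in S$ satisfies $d(u',v)\ge\min\{t,d(u,v)\}$, and letting $u'\to v$ gives $u=v$. Thus $\nu(A)$ equals the diagonal mass in $A$, while $\mu(A)$ also counts the mass of $S$. The argument for $B$ is symmetric. ∎

On a graph, the case $t=1$ shows that a vertex $u$ sends at most $(\mu-\nu)^+(u)$ to other vertices. Symmetrically, it receives at most $(\mu-\nu)^-(u)$ from them.

The second estimate is useful for small $t$. It is a version of the Reingold–Tarjan bound [5] for arbitrary masses, and it uses a rerouting step that also appears in [7]. Put $\beta=\log_32$, and let $\mathcal T(\mu,\nu)$ be the optimal transport cost for $d^\beta$.

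**Lemma 3.2 (Rerouting).** *If $\pi$ is stable and finitely supported, with marginals $\mu,\nu$, then $\pi(d\ge t)\le t^{-\beta}\mathcal T(\mu,\nu)$.*

*Proof.* The function $1+s^\beta-(1+2s)^\beta$ vanishes at $0$ and $1$. Its derivative has the sign of the decreasing function $(2+1/s)^{1-\beta}-2$, so it is nonnegative on $[0,1]$. Therefore
$$(a+b+\min\{a,b\})^\beta\le a^\beta+b^\beta\qquad(a,b\ge0).\tag{4}$$

Let $(u,v)$ be a shortest pair in $\operatorname{supp}\pi$, with mass $m$. By stability, all pairs in $\operatorname{supp}\mu\times\operatorname{supp}\nu$ have length at least $d(u,v)$. Take a coupling $\gamma$ attaining $\mathcal T(\mu,\nu)$, and remove mass $\min\{m,\gamma(u,v)\}$ from $(u,v)$. If this is less than $m$, make up the difference by replacing equal masses on pairs $(u,v')$ and $(u',v)$ with that mass on $(u',v')$. By the triangle inequality and (4), the cost does not increase.

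Thus deleting a shortest pair from $\pi$ does not increase the value of $\mathcal T$ between its marginals. Delete all pairs shorter than $t$ in this way. The remaining marginals have mass $\pi(d\ge t)$ and supports at distance at least $t$, which proves the claim. ∎

We now bring in curvature. Assume (1) and put $\sigma^2=\min\{k,1/\kappa_0\}$. We consider one additional condition.

> **(T)** Any two adjacent vertices have a common neighbor, and all nonzero entries of $P$ are at least $p>0$.

Common neighbors exist if every edge lies in a triangle or if every vertex has a loop. Set
$$\Lambda=\begin{cases}\min\{\sigma^2,1/p\}&\text{under (T)},\\ \sigma^2&\text{otherwise},\end{cases}\qquad \omega=(1-\alpha)\rho^k,\qquad \theta=\frac{\omega\sqrt\Lambda}{\sigma}\le\omega,$$
and let $\zeta=(1-\alpha)\big(P^k(x,\cdot)-P^k(y,\cdot)\big)$.

The next lemma controls how far the walks spread before they meet. Its first step adapts [8, Lemma 4]. A related estimate, for exits from balls in graphs of bounded degree, appears in [11].

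**Lemma 3.3 (Distant sets).** *For all nonempty $A,B\subseteq V$,*
$$\min\{\zeta^+(A),\zeta^-(B)\}\le C\theta\,e^{-d(A,B)/(2\sigma)}.$$
*In particular, $\zeta^+(V)=\zeta^-(V)\le C\theta$.*

*Proof.* Run walks $X_j,Y_j$ from $x,y$, using an optimal one-step coupling at each step. They stay together after their meeting time $\tau$. We have $q_j:=\mathbb P(\tau>j)\le\mathbb E\,d(X_j,Y_j)\le\rho^j$.

*Step 1: Choice of the coupling under (T).* Let $d(u,v)=h\ge1$. If $h\ge2$, choose neighbors $u'$ of $u$ and $v'$ of $v$ with $d(u',v')=h-2$. If $h=1$, let $u'=v'$ be a common neighbor. Among the optimal couplings of $P(u,\cdot)$ and $P(v,\cdot)$, choose $\chi$ maximizing $\chi(u',v')$.

We claim that $\chi(d<h)\ge p$. Otherwise, $\chi$ charges pairs $(u',b)$ and $(a,v')$ of length at least $h$. Move equal masses from them to $(u',v')$ and $(a,b)$. This does not increase the cost: for $h\ge2$ use $d(a,b)\le h+2$, and for $h=1$ use the triangle inequality. This contradicts the choice of $\chi$.

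*Step 2: Meeting probabilities.* We claim that
$$q_k+\sigma^{-2}\sum_{j=1}^k\rho^{2(k-j)}q_{j-1}\le C\rho^k\sqrt\Lambda/\sigma.\tag{5}$$
If $\Lambda=\sigma^2$, this follows from $q_j\le\rho^j$ and $\sum_{i<k}\rho^i\le\sigma^2$.

Otherwise $\Lambda=1/p$, and we use [8, Lemma 5]. It states that an $\mathbb N$-valued supermartingale started at $z_0$, which changes value with conditional probability at least $p$ until it hits zero, has $\mathbb P(\text{hitting time}\ge t)\le z_0\sqrt{10/(pt)}$. Applying it to the distance process from time $j-m$ gives $q_j\le\rho^{j-m}\sqrt{10/(p(m+1))}$. Take $m=\min\{j,\lfloor1/\kappa_0\rfloor\}$, so that $\rho^{-m}\le4$. Then
$$q_j\le Cp^{-1/2}\rho^j\big((j+1)^{-1/2}+\kappa_0^{1/2}\big).$$
Since $\rho^{k-j}$ is nondecreasing in $j$ and $j^{-1/2}$ is decreasing, Chebyshev's sum inequality gives
$$\sum_{j=1}^k\rho^{k-j}\big(j^{-1/2}+\kappa_0^{1/2}\big)\le\sigma^2\big(2k^{-1/2}+\kappa_0^{1/2}\big)\le3\sigma .$$
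These two bounds imply (5).

*Step 3: Concentration before meeting.* Let $f$ be 1-Lipschitz. Then
$$Z_j=\big(P^{k-j}f(X_j)-P^kf(x)\big)/\sigma$$
is a martingale for the joint filtration. Its increments are bounded by $c_j=2\rho^{k-j}/\sigma$, and $\sum_jc_j^2\le4$. By convexity, the conditional expectation of $\cosh Z_j$ is at most $\cosh c_j\cosh Z_{j-1}$.

Put $E_j=\mathbb E[\mathbf 1_{\tau>j}(\cosh Z_j-1)]$. Replacing $\mathbf 1_{\tau>j}$ by $\mathbf 1_{\tau>j-1}$ and conditioning, we get
$$E_j\le(\cosh c_j)E_{j-1}+(\cosh c_j-1)q_{j-1},\qquad E_0=0 .$$
We have $\prod_j\cosh c_j\le e^2$ and $\cosh c_j-1\le c_j^2$. Hence (5) yields
$$(1-\alpha)\,\mathbb E[\mathbf 1_{\tau>k}\cosh Z_k]\le C\theta.\tag{6}$$
The same estimate holds for $Y$ and $y$.

*Step 4: Choice of the Lipschitz function.* Let $f=d(\cdot,A)$ and $t=d(A,B)$. The coupling gives
$$\zeta^+(A)\le(1-\alpha)\mathbb P(\tau>k,X_k\in A),\qquad \zeta^-(B)\le(1-\alpha)\mathbb P(\tau>k,Y_k\in B).$$
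If $P^kf(x)\ge t/2$, then $X_k\in A$ forces $|Z_k|\ge t/(2\sigma)$. Otherwise $P^kf(y)\le t/2+1$, and $Y_k\in B$ forces $f(Y_k)-P^kf(y)\ge t/2-1$. In either case, Markov's inequality and (6) finish the proof. ∎

We can now state the counterpart of (2) for RS-LB.

**Theorem 3.4 (Contraction on graphs).** *Assume (1). For every edge $xy$, every $k\ge1$, every order within the shells and every depth $l\ge\max\{1,2\sigma\log k\}$,*
$$\hat\kappa_l(x,y)\ge(1-\alpha)\Big(1-C\Lambda^{1/5}(1-\kappa_0)^k\Big).$$
*Here $\Lambda\le\min\{k,1/\kappa_0\}$ always, and $\Lambda\le1/p$ under (T).*

*Proof.* Let $\pi$ be the complete plan and let $M=\zeta^+(V)$. We remove the atoms at $x$ and $y$, and then treat near and distant shells separately.

*Step 1: Removal of the atoms.* Put $\varepsilon=(\alpha-\pi(x,y))^+$. Suppose that $y$ receives mass only from $\mathcal N(y)$. Its net inflow is $\alpha-\zeta(y)$, and each $u\notin\{x,y\}$ sends at most $\zeta^+(u)$ to other vertices. Hence
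$$\varepsilon\le\zeta^+(\mathcal N(y)).\tag{7}$$
Symmetrically, $\varepsilon\le\zeta^-(\mathcal N(x))$ if $x$ sends mass only to $\mathcal N(x)$. Since $d(x,y)=1$, stability forces at least one of these cases. In particular, $\varepsilon\le M$.

The measure $\pi'=\pi-(\alpha-\varepsilon)\delta_{(x,y)}$ is nonnegative and stable. Its marginals satisfy $\mu'-\nu'=\zeta+\varepsilon(\delta_x-\delta_y)$, and
$$U\le\alpha+\sum_{r\ge1}\pi'(d\ge r).$$

*Step 2: Near shells.* Since $d^\beta$ is a metric, duality shows that $\mathcal T$ is a norm of the difference of its arguments. Also $M\le W_1(\zeta^+,\zeta^-)\le\omega$. By Hölder's inequality,
$$\mathcal T(\mu',\nu')\le\varepsilon+\mathcal T(\zeta^+,\zeta^-)\le2\omega^\beta M^{1-\beta}.$$
Lemmas 3.2 and 3.3 now give
$$\pi'(d\ge r)\le C\omega^\beta\theta^{1-\beta}r^{-\beta}.\tag{8}$$

*Step 3: Distant shells.* Let $r\ge2$ with $\pi'(d\ge r)>0$. Take $A,B$ from Lemma 3.1 for $\pi'$ and $t=r$, and let $A',B'$ be their closed 2-neighborhoods. If $x\in A$, then $x$ sends mass outside $\mathcal N(x)$, so (7) holds, and $\mathcal N(y)\subseteq A'$. In all cases, therefore,
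$$\pi'(d\ge r)\le\zeta^+(A)+\varepsilon\mathbf 1_{x\in A}\le2\zeta^+(A').$$
Likewise, $\pi'(d\ge r)\le2\zeta^-(B')$. Since $d(A',B')\ge r-4$, Lemma 3.3 gives
$$\pi(d\ge r)=\pi'(d\ge r)\le C\theta e^{-r/(2\sigma)}.\tag{9}$$

*Step 4: Summation.* Use (8) for $r\le\lceil\sigma(1+\log\Lambda)\rceil$ and (9) for larger $r$. Since $\theta\sigma=\omega\sqrt\Lambda$, we obtain
$$U\le\alpha+C\omega\big(\sqrt\Lambda\,(1+\log\Lambda)\big)^{1-\beta}+C\omega .$$
As $(1-\beta)/2<0.185$, this is at most $\alpha+C\omega\Lambda^{1/5}$. Finally, (9) gives $(2k+1)R_l\le C\omega$ at the stated depths, and (3) concludes the proof. ∎

We next replace the walk by the heat flow. Let $\mathcal M$ be a complete, connected Riemannian manifold whose heat kernel measures $h_s(x,\cdot)$, for the semigroup $e^{s\Delta}$, have mass one. This is automatic when the Ricci curvature is bounded below. Let $\Phi$ be the standard normal distribution function. Put $\sigma_s^2=(1-e^{-2Ks})/K$, with $\sigma_s^2=2s$ when $K=0$.

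**Theorem 3.5 (Greedy characterization of Ricci bounds).** *For $K\in\mathbb R$, the following are equivalent.*

1. *$\mathrm{Ric}\ge K$ on $\mathcal M$.*
2. *For all $x,y\in\mathcal M$ and $s,t>0$, every stable coupling $\pi$ of $h_s(x,\cdot)$ and $h_s(y,\cdot)$ satisfies*
$$\pi(d\ge t)\le\Phi\Big(\frac{\delta-t}{2\sigma_s}\Big)-\Phi\Big(\frac{-\delta-t}{2\sigma_s}\Big),\qquad \delta=e^{-Ks}d(x,y).\tag{10}$$
3. *For all $x,y\in\mathcal M$ and $s>0$, every such coupling has cost $\int d(u,v)\,\pi(du,dv)\le e^{-Ks}d(x,y)$.*

*On $\mathbb R^n$ with $K=0$, equality holds in (10) for every $t$.*

*Proof.* Write $\mu=h_s(x,\cdot)$, $\nu=h_s(y,\cdot)$ and $\eta=\delta/\sigma_s$.

*Step 1: Gaussian inequalities.* Assume $\mathrm{Ric}\ge K$. We use the isoperimetric inequality of Bakry and Ledoux [12] and its reverse form, as stated in [13, (17) and (18)]. For a Borel set $A$ with $0<\mu(A)<1$ and open $t$-neighborhood $A_t$,
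$$\Phi^{-1}(\mu(A_t))\ge\Phi^{-1}(\mu(A))+t/\sigma_s,\qquad\big|\Phi^{-1}(\mu(A))-\Phi^{-1}(\nu(A))\big|\le\eta.\tag{11}$$
In [13], these two inequalities are combined to prove a Harnack inequality.

*Step 2: The residual mass.* Suppose that $m=\pi(d\ge t)>0$, and take $A,B$ from Lemma 3.1. These sets are disjoint and have positive volume, so $a=\Phi^{-1}(\mu(A))$ and $b=\Phi^{-1}(\mu(B))$ are finite. Since $B$ misses $A_t$, the first inequality in (11) gives $a+b\le-t/\sigma_s$.

Let $F(z)=\Phi(z+\eta/2)-\Phi(z-\eta/2)$. Lemma 3.1 and the second inequality in (11) give
$$m\le\Phi(a)-\Phi(a-\eta)=F(a-\eta/2),\qquad m\le\Phi(b+\eta)-\Phi(b)=F(b+\eta/2).$$
The two arguments of $F$ sum to $a+b$, so one of them is at most $-t/(2\sigma_s)$. Since $F$ is nondecreasing on $(-\infty,0]$, we get $m\le F(-t/(2\sigma_s))$. This is (10).

*Step 3: Integration and the converse.* The right side of (10) equals $\mathbb P(|2\sigma_sN+t|<\delta)$ for a standard normal variable $N$. It is even in $t$ and has integral $2\delta$ over $\mathbb R$. Integrating over $t>0$ gives statement 3.

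Since stable couplings exist, statement 3 implies $W_1(h_s(x,\cdot),h_s(y,\cdot))\le e^{-Ks}d(x,y)$ for all $s,x,y$. By the theorem of von Renesse and Sturm [1], this is equivalent to $\mathrm{Ric}\ge K$.

On $\mathbb R^n$, every coupling costs at least the distance $\delta$ between the means. Hence (10) is an equality for almost every $t$, and for every $t$ by left continuity. ∎

For $K=0$, the right side of (10) is the distance tail of the Euclidean reflection coupling. Comparisons of this kind are classically obtained by coupling Brownian paths by reflection; see [14]. Theorem 3.5 shows that matching the endpoint distributions greedily always achieves the same bound.

## 4 Worst-Case Evaluation

We now show that the factor $\Lambda^{1/5}$ cannot be replaced by a constant or by a power of $\log\Lambda$. The examples of [5] are sparse, Cantor-like sets of points. To realize a large loss under nonnegative curvature, we construct a costly stable matching between two uniform measures on a torus.

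**Lemma 4.1 (A costly stable permutation).** *For every $n\ge1$, there are integers $15\le L_1\le\dots\le L_n\le25^n$ and a permutation $\psi$ of $H=\prod_j\mathbb Z/(2L_j)$ with the following properties. Write $c(u,v)=\max\{1,\|u-v\|_\infty\}$, using cyclic distances. Then*
$$c(u,\psi u')\ge\min\{c(u,\psi u),c(u',\psi u')\}\quad\text{for all }u,u',\tag{12}$$
*and the average of $c(u,\psi u)$ is at least $\frac{11}{15}\left(\frac{23}{15}\right)^{n-1}$.*

*Proof.* We build the permutation on a box from a counter with carries, and then reflect it.

*Step 1: Scales.* Define
$$g_1=1,\qquad T_j=6g_j+7\sum_{m<j}g_m,\qquad g_{j+1}=4T_j-g_j,\qquad L_j=2T_j+3g_j .$$
All $g_j$ and $L_j$ are odd. Since $g_{j+1}\ge23g_j$, we have $6g_j\le T_j\le6.5g_j$. Thus $g_{j+1}\le25g_j$ and $L_j\le16g_j$. Let $Q=\{z\in\mathbb Z^n:|z_j|<L_j/2\text{ for all }j\}$.

*Step 2: The counter.* Consider words $i=(i_1,\dots,i_n)$ whose digit ranges are defined from the top down. The range of $i_n$ is $\{-6,\dots,6\}$. For $j<n$, the range of $i_j$ is

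- $\{-6,\dots,7\}$ if $i_{j+1}$ is the largest value in its range;
- $\{-7,\dots,6\}$ if $i_{j+1}$ is the smallest value in its range;
- $\{-6,\dots,6\}$ otherwise.

Order the words lexicographically, with $i_n$ most significant, and let the first word follow the last. The *level* of a word is the largest $h\ge0$ such that $i_1,\dots,i_h$ are all maximal in their ranges. At level $0$, passing to the next word raises $i_1$ by one. At level $h\ge1$, it changes the first $h$ digits by
$$(7,\dots,7,6)\longmapsto(-7,\dots,-7,-6),$$
and raises $i_{h+1}$ by one if $h<n$.

For a word $i$ and an integer vector $s$ with $|s_j|<g_j/2$, define a point of $Q$ by
$$z_j(i,s)=\sum_{m\le j}i_mg_m+(-1)^{i_{j+1}}s_j,\qquad i_{n+1}:=0 .$$
This map is injective. Indeed, $z_j$ and $i_1,\dots,i_{j-1}$ determine $i_j$ by rounding, and then $z$ and $i$ determine $s$.

On the image of this map, let $\psi$ advance $i$ to the next word and keep $s$, except that $s_n$ changes sign at level $n$. Let $\psi$ fix all other points of $Q$. This is a permutation.

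*Step 3: Stability.* A step $u\mapsto v$ of level $0$ raises every coordinate by one. A step of level $h\ge1$ satisfies
$$\begin{aligned}
&u_h=-v_h=\ell/2\quad\text{for some }\ell\text{ with }|\ell-2T_h|<g_h,\\
&u_j>T_j+g_j/2\quad\text{and}\quad v_j<-T_j-g_j/2&&(j<h),\\
&v_j-u_j=g_{h+1}-2T_h=2T_h-g_h&&(j>h).
\end{aligned}$$
For $j<h$, we also have $|u_j-v_j|<L_j\le g_h$. Hence the step has length $\ell$.

Inequality (12) is trivial if either step has $c=1$. Otherwise, consider steps $u\mapsto v$ and $u'\mapsto v'$ of levels $h,h'\ge1$ and lengths $\ell,\ell'$. If $h=h'$, then $u_h-v'_h=(\ell+\ell')/2$. If $h<h'$, then $u_h-v'_h>\ell/2+T_h+g_h/2>\ell$. The case $h>h'$ is symmetric. This proves (12) on $Q$.

*Step 4: Cost and reflection.* There are $\prod_jg_j$ steps of level $n$. The average cost is therefore at least
$$(2T_n-g_n)\prod_{j=1}^n\frac{g_j}{L_j}=\frac{2T_n-g_n}{2T_n+3g_n}\prod_{j<n}\frac{4T_j-g_j}{2T_j+3g_j}\ge\frac{11}{15}\Big(\frac{23}{15}\Big)^{n-1}.$$
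Finally, tile $H$ by $2^n$ mirror images of $Q$, and copy $\psi$ to each. The folding map $H\to Q$ is 1-Lipschitz and is an isometry on each tile. Thus (12) and the average cost are preserved. ∎

**Theorem 4.2 (Polynomial loss).** *For arbitrarily large $D$, there is a finite, simple, unweighted abelian Cayley graph of degree $D$ that satisfies (1) with $\kappa_0=0$ and (T) with $p=1/D$, and has the following property. For some $k\le D$, some edge $xy$ and some order within the shells,*
$$\kappa(x,y)\ge0\qquad\text{and}\qquad\hat\kappa_l(x,y)\le-(1-\alpha)D^{1/20}\quad\text{for every }l .$$

*Proof.* We join two copies of the torus so that the walk mixes within each copy before it mixes between them.

*Step 1: The graph.* Take $H$ and $\psi$ from Lemma 4.1, with $n$ large. Put $k=n^3L_n^2$ and $V=H\times\mathbb Z/2\times\mathbb Z/k$. The generators are the nonzero elements
$$(s,0,f)\quad\text{and}\quad(s,1,0),\qquad s\in\{-1,0,1\}^n,\ f\in\mathbb Z/k .$$
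The degree $D=3^n(k+1)-1$ satisfies $k\le D\le2000^n$ for large $n$.

Translation gives (1) with $\kappa_0=0$, so all edges have $\kappa(x,y)\ge0$. Each generator is a sum of two generators: split $f$ into two nonzero parts for the first type, and change one coordinate of $s$ by one for the second. Hence (T) holds.

Call a vertex red or blue according as its middle coordinate is $0$ or $1$. The distance from $(u,0,f)$ to $(v,1,f')$ is at least $c(u,v)$, with equality if $f=f'$. By (12), the matching $(u,0,f)\mapsto(\psi u,1,f)$ is stable. Let $(x,y)$ be one of its pairs of length one.

*Step 2: The $k$-hop measures.* A character of $V$ consists of a character $\chi$ of $H$, a sign $\epsilon$, and a character $\varphi$ of $\mathbb Z/k$. The corresponding eigenvalue of $P$ is
$$\frac{S(\chi)\,(k\mathbf 1_{\varphi=1}+\epsilon)-1}{D},\qquad S(\chi)=\prod_j(1+2\cos\vartheta_j),\quad\vartheta_j\in\frac{\pi}{L_j}\mathbb Z .$$
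If $\varphi\ne1$, its modulus is at most $1/2$. If $\chi\ne1$, then $|S(\chi)|\le3^n(1-L_n^{-2})$, so its modulus is at most $1-L_n^{-2}+2/D$. In both cases, its $k$-th power is $O(e^{-n^3})$.

The two remaining eigenvalues are $1$ and $\lambda=1-2\cdot3^n/D$, and $\lambda^k\to e^{-2}$ as $n\to\infty$. Let $m_{\rm red}$ and $m_{\rm blue}$ be the uniform probability measures on the two colors. Since $|V|=e^{O(n^2)}$, Fourier inversion shows that the residuals $(\mu_x^k-\mu_y^k)^\pm$ after shell $0$ are within total $\ell^1$ distance $(1-\alpha)e^{-n^3/2}$ of
$$a^*=(1-\alpha)\lambda^km_{\rm red}+\alpha\delta_x,\qquad b^*=(1-\alpha)\lambda^km_{\rm blue}+\alpha\delta_y .$$

*Step 3: The run of the algorithm.* The diameter is at most $k$, so every pair of vertices belongs to a shell. In each shell, list the pairs of our matching first. Started from $a^*,b^*$, the algorithm uses exactly this matching. Indeed, once the matched pairs of length at most $r$ have been exhausted, stability leaves no source and target within distance $r$.

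Each update has the form $(a_u,b_v)\mapsto((a_u-b_v)^+,(a_u-b_v)^-)$, which does not increase $\ell^1$ distances. Thus each $R_l$ in the actual run differs from its value for $a^*,b^*$ by at most $(1-\alpha)e^{-n^3/2}$. Summing over at most $2k+1$ shells gives
$$U\ge\alpha+(1-\alpha)\Big(\lambda^k\,\tfrac{11}{15}\big(\tfrac{23}{15}\big)^{n-1}-o(1)\Big).$$
Since $23/15>3/2>2000^{1/20}$, the theorem follows from (3). ∎

## 5 Concluding Remarks

Residual-shell transport inherits the contraction given by a curvature lower bound. For heat kernels on manifolds it does so with the sharp constant, and this property characterizes Ricci lower bounds. On nonnegatively curved graphs satisfying (T), the loss is bounded independently of the number of hops, and its worst case is polynomial in $1/p$.

Our exponents do not match: the proofs place the optimal one between $1/20$ and $(1-\log_32)/2<0.185$. The lower bound also uses an unfavorable order within the shells. Whether a random order avoids a polynomial loss remains open.
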